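# Optimal Rates of Gaussian Approximation for the $\mathcal G$-Sum Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $\mathcal G$-sum process of a centered i.i.d. functional sample is indexed by weights and by a set $\Psi\subset L_2$ of directions. We determine how closely it can be coupled with its Gaussian counterpart when the weights are the step functions that generate the $p$-variation change-point statistic, $2<p<\infty$. Suppose that $\Psi$ has a finite entropy integral, that the observations have a finite $p$th moment, and that their projection on some direction in $\Psi$ is not Gaussian. Then the best normalized error has exact order $n^{1/p-1/2}$. For every bounded $\Psi$ and $2<r<\infty$, we find the worst error over laws with bounded $r$th moment up to a factor $\log^2 n$. Under a polynomial entropy bound, we find the worst error over laws and sets up to constants, including a logarithmic correction at the critical entropy exponent. The upper bound strengthens the i.i.d. case of Sakhanenko's inequality from the maximum of the partial sums to their $p$-variation, uniformly over the directions in $\Psi$.

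**Keywords:** $p$-variation; functional data; strong approximation; lower bounds; metric entropy

**MSC:** 60F17; 60B12; 62R10

## 1. Introduction

Let $Y,Y_1,Y_2,\dots$ be i.i.d. centered random elements of $L_2=L_2(0,1)$ with covariance operator $\Gamma$. Given a class $\mathcal F$ of weights and a set $\Psi\subset L_2$ of directions, the $\mathcal G$-sum process, $\mathcal G=\mathcal F\times\Psi$, is

$$\nu_n(f,\psi)=\sum_{k=1}^n\langle Y_k,\psi\rangle f_k,\qquad f_k=n\int_{(k-1)/n}^{k/n}f(t)\,dt. \tag{1}$$

Danielius and Račkauskas [1] proved that $n^{-1/2}\nu_n$ has a Gaussian limit in $\ell^\infty(\mathcal G)$ under two conditions on the index set. The class $\mathcal F$ is bounded in the space $\mathcal W_q$ of functions of finite $q$-variation, $q<2$, and the covering numbers of $\Psi$ satisfy

$$\int_0^1\sqrt{\log N(\varepsilon,\Psi)}\,d\varepsilon<\infty. \tag{2}$$

This limit calibrates their test for an unknown number of change-points, which is a $p$-variation statistic with $1/p+1/q=1$. Their theorem has no rate. We ask for the best rate that any coupling can give.

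Under (2) and a $p$th moment, the answer for the weights of that test is $n^{1/p-1/2}$, unless all the projections $\langle Y,\psi\rangle$, $\psi\in\Psi$, are Gaussian. More generally, suppose that $E\|Y\|^r\le1$ and $\log N(\varepsilon,\Psi)=O(\varepsilon^{-\alpha})$, where $r,\alpha>2$. Then the worst-case rate is

$$n^{1/p-1/2}+n^{1/r-1/2}+n^{-1/\alpha},$$

except that the last two terms gain a factor $(\log n)^{1-1/r}$ when their exponents coincide. Both statements come from one bound that holds for every bounded $\Psi$. In the worst case over laws, that bound is sharp for each $\Psi$ up to $\log^2 n$.

Most work on strong approximation concerns the maximum of the partial sums. Following Komlós, Major and Tusnády [2], Sakhanenko [3] coupled independent centered real variables with Gaussian ones so that the $p$th moment of the maximal error is at most $C_p\sum E|Y_k|^p$. Vector versions are due to Einmahl [4], Götze and Zaitsev [5], and Mies and Steland [6], among others. In Hilbert space, Sakhanenko [7] obtained a dimension-free tail bound for the largest coordinate when $2\le p\le3$. Wasserstein bounds for a single high-dimensional sum were proved in [8–10]. Dimension-free couplings under fourth moments were recently obtained by Fang et al. [11] and Ruan [12].

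Less is known for stronger path norms. Norvaiša and Račkauskas [13] proved Donsker's theorem in $p$-variation. Friz and Kifer [14] obtained a strong approximation in this norm for dependent vectors, with some polynomial rate. Coutin and Decreusefond [15] gave rates in fractional Sobolev norms. For real variables with a $p$th moment, interpolation between [3] and the square variation estimate of Lewko and Lewko [16] gives an unnormalized error $n^{2/p-2/p^2+o(1)}$. To our knowledge, the order $n^{1/p}$ under this moment condition is new even in dimension one.

Our coupling transports mass along a Gaussian interpolation, as in [10,17], and uses dyadic time scales, as in [2]. We make every second summand Gaussian in order to smooth the others, a device of Sakhanenko (see [18]). The lower bounds use lattice laws, as in [5,8]. The main new step is to split the third-order interpolation error according to the product of block length and covariance eigenvalue. Each piece is then dominated by conditionally Gaussian vectors whose covariances satisfy Schatten norm bounds.

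Section 2 states the general bounds. Section 3 derives exact rates and relates them to the test statistic. The proofs of the two main theorems are in Section 4.

## 2. $\mathcal G$-Sum Process and Its Coupling Error

Let $2<p<\infty$ and $q=p/(p-1)$. The test in [1] (Section 3.3) uses the bounded subset of $\mathcal W_q$ given by

$$\mathcal F_q=\Big\{\sum_{j=1}^m b_j\mathbf 1_{(t_{j-1},t_j]}:\ \sum_j|b_j|^q\le1,\ 0=t_0<\dots<t_m=1,\ m\ge1\Big\}.$$

For a nonempty bounded set $\Psi\subset L_2$, put

$$\|y\|_\Psi=\sup_{\psi\in\Psi}|\langle y,\psi\rangle|,\qquad \sigma=\sigma(\Psi)=\sup_{\psi\in\Psi}\|\psi\|.$$

For $x\in L_2^n$ and an interval $I\subset\{1,\dots,n\}$, let $x(I)=\sum_{i\in I}x_i$. Define

$$[x]_{p,\Psi}=\sup_{\psi\in\Psi}\max\Big(\sum_j|\langle x(I_j),\psi\rangle|^p\Big)^{1/p},\qquad v_p(x)=\max\sum_j\|x(I_j)\|^p,$$

with maxima over families of disjoint intervals. The seminorm $[x]_{p,\Psi}$ is nonincreasing in $p$ and dominates $\max_k\|x_1+\dots+x_k\|_\Psi$.

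For a random variable or vector $X$, we write $\|X\|_s=(E\|X\|^s)^{1/s}$. The letters $g_1,g_2,\dots$ denote independent standard normal variables.

**Assumption 1.** *The elements $Y,Y_1,Y_2,\dots$ of $L_2$ are i.i.d. and centered, with $\|Y\|_2<\infty$ and covariance $\Gamma$. The elements $G,G_1,G_2,\dots$ are i.i.d. with law $N(0,\Gamma)$.*

This assumption is in force throughout. Let $\mathbf Y=(Y_i)_{i\le n}$ and $\mathbf G=(G_i)_{i\le n}$, and let $\tilde\nu_n$ be the process (1) built from $\mathbf G$. The $p$-variation of a polygonal line is attained at its vertices, so duality gives

$$\sup_{\mathcal F_q\times\Psi}|\nu_n-\tilde\nu_n|=[\mathbf Y-\mathbf G]_{p,\Psi}.$$

We study the unnormalized errors

$$\Delta_n(Y)=\inf E[\mathbf Y-\mathbf G]_{p,\Psi},\qquad \Delta_n^*(p,r,\Psi)=\sup_{\|Y\|_r\le1}\Delta_n(Y),$$

where the infimum is over all couplings of $\mathbf Y$ and $\mathbf G$. The relevant size of $\Psi$ is

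$$w_{r,n}(\Psi)=\sup\Big\{E\Big\|\sum_{k=1}^ns_kg_ke_k\Big\|_\Psi:\ e_1,\dots,e_n\text{ orthonormal},\ \sum_k|s_k|^r\le1\Big\}.$$

It is nondecreasing in $n$, and it satisfies $w_{r,2n}\le2w_{r,n}$ and $w_{r,1}=\sqrt{2/\pi}\,\sigma$.

**Theorem 1.** *Let $2<p\le r<\infty$ and $\|Y\|_r<\infty$. For every bounded $\Psi$ and every $n$, there is a coupling such that*

$$\big\|[\mathbf Y-\mathbf G]_{p,\Psi}\big\|_p\le CB_n,\qquad B_n:=n^{1/p}\sigma(\Psi)\|Y\|_p+n^{1/r}w_{r,n}(\Psi)\|Y\|_r,$$

*where $C$ depends only on $p$ and $r$.*

For $r=p$, the bound reads

$$E[\mathbf Y-\mathbf G]_{p,\Psi}^p\le C_p\,w_{p,n}(\Psi)^p\,nE\|Y\|^p.$$

Three choices of $\Psi$ allow a comparison with earlier work.

- For a single direction, this is Sakhanenko's inequality for i.i.d. summands, with the $p$-variation in place of the maximum.
- For an orthonormal basis, $w_{p,n}\le\|g_1\|_p$. Thus the i.i.d. case of the tail bound in [7] (see [5], Theorem 6) becomes a moment bound in $p$-variation, valid for all $p>2$.
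- For the unit ball of a $d$-dimensional subspace, $w_{p,n}^p\le\min(n,d)^{p/2-1}$. The corresponding factor for the maximum in [5] (Theorem 2) is at least $d^{21p/2}$ and also involves the condition number of $\Gamma$.

The next theorem shows that no set $\Psi$ admits a much better bound.

**Theorem 2.** *Let $2<p,r<\infty$. There are $c,C>0$, depending only on $p$ and $r$, such that for every bounded $\Psi$ and every $n$,*

$$c\Big(n^{1/p}\sigma(\Psi)+\frac{n^{1/r}w_{r,n}(\Psi)}{(\log 2n)^{2-1/r}}\Big)\le\Delta_n^*(p,r,\Psi)\le C\big(n^{1/p}\sigma(\Psi)+n^{1/r}w_{r,n}(\Psi)\big).$$

We do not know whether the logarithm can be removed for every $\Psi$. There is no such gap in the results of Section 3.

Three simple estimates will be used more than once. Put $r'=r/(r-1)$ and

$$L_n(\beta)=\Big(\sum_{k\le n}k^{(\beta-1)r'}\Big)^{1/r'}.$$

**Lemma 1.**

*(a) For $\psi\in\Psi$, we have $\Delta_n(Y)\ge n^{1/p}W_1(\langle Y,\psi\rangle,\langle G,\psi\rangle)$, where $W_1$ is the Wasserstein distance of order one. In particular, $\Delta_n^*\ge cn^{1/p}\sigma$.*

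*(b) If $k\le n$, the vectors $e_1,\dots,e_k$ are orthonormal, $a_i\ge0$ and $\sum a_i^r\le n$, then*

$$\Delta_n^*\ge E\inf_{z\in\mathbb Z^k}\Big\|\sum_{i\le k}a_i(g_i-z_i)e_i\Big\|_\Psi.$$

*(c) Let $0<\beta\le1$. If $E\|\sum_{k\le m}g_ke_k\|_\Psi\le Am^\beta$ for all $m\le n$ and all orthonormal systems, then $w_{r,n}(\Psi)\le AL_n(\beta)$.*

**Proof.** (a) The partition into singletons gives $[x]_{p,\Psi}\ge n^{1/p-1}\sum_i|\langle x_i,\psi\rangle|$. For the last assertion, take $Y=\pm\psi/\|\psi\|$ with equal probabilities.

(b) Let $Y$ take each value $\pm a_ie_i$ with probability $1/(2n)$, and let it vanish otherwise. Then $\|Y\|_r\le1$. The sum of the $Y_i$ belongs to $\sum a_i\mathbb Ze_i$, whereas the sum of the $G_i$ has the law of $\sum a_ig_ie_i$.

(c) We may assume that $s_1\ge\dots\ge s_n\ge s_{n+1}=0$. Summation by parts gives

$$E\Big\|\sum s_kg_ke_k\Big\|_\Psi\le A\sum_m(s_m-s_{m+1})m^\beta\le A\sum_ms_mm^{\beta-1}.$$

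Now apply Hölder's inequality. □

## 3. Exact Rates and Test Statistics

### 3.1. Directions with a Finite Entropy Integral

**Theorem 3.** *Let $\Psi$ satisfy (2).*

*(a) If $\|Y\|_p<\infty$, and $\langle Y,\psi\rangle$ is not Gaussian for some $\psi\in\Psi$, then $\Delta_n(Y)\asymp n^{1/p}$. Here the zero variable counts as Gaussian.*

*(b) If $E|\langle Y,\psi\rangle|^p=\infty$ for some $\psi\in\Psi$, then $n^{-1/p}\Delta_n(Y)\to\infty$.*

*(c) If, in (a), $\|Y\|_r<\infty$ for some $r>p$, then the best expected error is still of order $n^{1/p}$ when $\mathcal F_q$ is replaced by the unit ball of $\mathcal W_q$.*

**Proof.** Dudley's entropy bound [19] gives $\sup_nw_{r,n}(\Psi)<\infty$ for every $r$. Hence (a) follows from Theorem 1 with $r=p$ and Lemma 1(a).

For (b), every coupling satisfies

$$[\mathbf Y-\mathbf G]_{p,\Psi}\ge\Big(\sum_i|\langle Y_i,\psi\rangle|^p\Big)^{1/p}-\Big(\sum_i|\langle G_i,\psi\rangle|^p\Big)^{1/p}.$$

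Take expectations and use the law of large numbers and Fatou's lemma.

In (c), the lower bound holds because $\mathcal F_q$ is bounded in $\mathcal W_q$. For the upper bound, let $f$ belong to the unit ball. The sequence $(f_i)$ in (1) is bounded by one and has $q$-variation at most one.

Start a new interval whenever this sequence has moved by more than $2^{-k/q}$ from its value at the start of the current interval. This gives a step sequence $f^{(k)}$ with at most $2^k+1$ steps, within $2^{-k/q}$ of $(f_i)$. At the first $k$ with $2^k\ge n$, take $(f_i)$ itself instead. Summing the successive differences and applying Hölder's inequality to each, we get

$$\Big\|\sum_if_ix_i\Big\|_\Psi\le C\sum_{1\le 2^k<2n}2^{-k/q}2^{k(1-1/r)}[x]_{r,\Psi}\le Cn^{1/p-1/r}[x]_{r,\Psi}.$$

Apply Theorem 1 with both exponents equal to $r$. □

### 3.2. Directions with Polynomial Entropy

**Theorem 4.** *Let $2<p,r,\alpha<\infty$ and $\beta=1/2-1/\alpha$. Put*

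$$\theta_n=\begin{cases}n^{\max(1/p,\,1/r,\,\beta)},&\beta\ne1/r,\\ n^{1/p}+n^{1/r}(\log2n)^{1-1/r},&\beta=1/r.\end{cases}$$

*(a) If $\log N(\varepsilon,\Psi)=O(\varepsilon^{-\alpha})$ as $\varepsilon\to0$, then $\Delta_n^*(p,r,\Psi)=O(\theta_n)$.*

*(b) For an orthonormal sequence $(e_k)$, the set $\Psi_\alpha=\{\sum_ku_ke_k:|u_k|\le k^{\beta-1}\}$ satisfies this entropy bound, and $\Delta_n^*(p,r,\Psi_\alpha)\asymp\theta_n$.*

**Proof.** Note that $\theta_n\asymp n^{1/p}+n^{1/r}L_n(\beta)$.

(a) Dudley's bound, stopped at $\varepsilon=m^{-1/\alpha}$, gives

$$E\Big\|\sum_{k\le m}g_ke_k\Big\|_\Psi\le C(\varepsilon\sqrt m+\varepsilon^{1-\alpha/2})\le Cm^\beta.$$

Apply Lemma 1(c) and Theorem 2.

(b) Round the first $m$ coordinates to multiples of $m^{\beta-1}$, towards zero, and discard the others. This gives a $Cm^{-1/\alpha}$-net with at most $\prod_{k\le m}3(m/k)^{1-\beta}\le(3e)^m$ points, which proves the entropy bound.

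Since $\|y\|_{\Psi_\alpha}=\sum_kk^{\beta-1}|\langle y,e_k\rangle|$, Lemma 1(b) gives

$$\Delta_n^*\ge E\operatorname{dist}(g_1,\mathbb Z)\sup_{\sum a_k^r\le n}\sum_{k\le n}a_kk^{\beta-1}=cn^{1/r}L_n(\beta).$$

Lemma 1(a) supplies the term $n^{1/p}$. □

In particular, a bounded $p$th moment guarantees the order $n^{1/p}$ for all sets of entropy exponent $\alpha$, uniformly in the law, exactly when $\alpha<2p/(p-2)$. The extremal laws in Theorems 2 and 4 may depend on $n$.

### 3.3. The Limit Process and the Test Statistic

Realize the limit in [1] as $\nu_\gamma(f,\psi)=\int f\,d\langle W,\psi\rangle$, where $W$ is an $L_2$-valued Wiener process with increments $n^{-1/2}G_k$ on the grid $k/n$. The difference between $W$ and its polygonal interpolation consists of $n$ Brownian bridges. By Lépingle's inequality in Hilbert space [20], its $p$-variation has mean at most $Cn^{1-p/2}\|Y\|_2^p$. Therefore

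$$\Big\|\sup_{\mathcal F_q\times\Psi}|\tilde\nu_n-\sqrt n\,\nu_\gamma|\Big\|_p\le Cn^{1/p}\sigma\|Y\|_2.$$

The two processes agree on weights that jump only on the grid, and these weights already determine $[\cdot]_{p,\Psi}$. Thus all our upper and lower bounds over $\mathcal F_q\times\Psi$ hold with $\sqrt n\,\nu_\gamma$ in place of $\tilde\nu_n$.

Subtracting the sample mean at most doubles $[\cdot]_{p,\Psi}$, so the upper bounds pass to the $\mathcal G$-CUSUM process. Consider the statistic $T_n(d,p)$ of [1], with $d$ fixed and known eigenvalues and eigenfunctions. Under the null hypothesis and $\|Y\|_p<\infty$, the variable $n^{-1/2}T_n(d,p)$ can therefore be coupled with its limit with $L^p$-error $O(n^{1/p-1/2})$. Our lower bounds concern the whole process, and we do not claim that this rate is optimal for the single statistic.

## 4. Proof of Theorems 1 and 2

We use symmetrization, Gaussian concentration, and the inequalities of Chevet and Hoffmann-Jørgensen as in [19]. We also use the fact that the moments of a seminorm of a centered Gaussian vector increase with its covariance. Two further inequalities are needed.

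**(F1)** (Lépingle; see [20].) If $x_1,\dots,x_n$ are martingale differences in a Hilbert space and $s>2$, then $Ev_s(x)\le C_sE\|\sum_ix_i\|^s$.

**(F2)** (Maurey–Pisier [21].) Let $\xi,\xi'$ be independent copies of a centered Gaussian vector. Let $F$ be a smooth map between finite-dimensional spaces with $EF(\xi)=0$, and let $\mathcal N$ be a seminorm. Then

$$\|\mathcal N(F(\xi))\|_p\le\tfrac\pi2\|\mathcal N(F'(\xi)[\xi'])\|_p.$$

Write $d_{\mathcal N}(X,X')$ for the infimum of $\|\mathcal N(X-X')\|_p$ over couplings of the two laws. It satisfies the triangle inequality. The Schatten norms of an operator are denoted by $\|R\|_{S_a}$. No constant below depends on a dimension.

### 4.1. Auxiliary Results

**Lemma 2.** *Let $X_u,V_u$, $0\le u\le1$, be jointly measurable random vectors in a Euclidean space. Assume that $X_u$ is continuous in $u$, that $\sup_u\|V_u\|_p<\infty$, and that*

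$$\frac d{du}E\phi(X_u)=E\phi'(X_u)[V_u],\qquad \phi\in C_c^\infty,\quad 0<u<1.$$

*Then $d_{\mathcal N}(X_0,X_1)\le\sup_u\|\mathcal N(V_u)\|_p$ for every seminorm $\mathcal N$.*

**Proof.** The laws of $X_u$ solve the continuity equation with velocity $b_u(x)=E[V_u\mid X_u=x]$, which is $p$-integrable. The superposition principle ([22], Theorem 8.2.1) gives a random absolutely continuous path $\gamma$ such that $\gamma_u$ has the law of $X_u$ and $\dot\gamma_u=b_u(\gamma_u)$ for almost every $u$. Integrate in $u$ and use the inequalities of Minkowski and Jensen. □

From now on, $\lambda$ runs over the integer powers of two.

**Lemma 3.** *For nonnegative $y_\lambda$ and $0<s_1<s<s_2$,*

$$\Big(\sum_\lambda\lambda y_\lambda\Big)^s\le C\sum_\lambda\lambda^s(y_\lambda^{s_1}+y_\lambda^{s_2}). \tag{3}$$

*For nonnegative $x_\lambda$ and $0<\delta<1/s<\theta$,*

$$\sum_{m\ge1}\Big(\sum_\lambda\lambda\min\{(x_\lambda/m)^\delta,(x_\lambda/m)^\theta\}\Big)^s\le C\sum_\lambda\lambda^sx_\lambda. \tag{4}$$

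*The constants depend only on the exponents.*

**Proof.** Let $t^s$ be the sum on the right of (3). Then $\lambda y_\lambda\le t\min_{i=1,2}(\lambda/t)^{1-s/s_i}$. The two exponents have opposite signs, so summation proves (3).

For (4), apply (3) with $1/\theta<s_1<s<s_2<1/\delta$, and use

$$\int_0^\infty\min\{(x/t)^\delta,(x/t)^\theta\}^{s_i}\,dt=Cx.\qquad\square$$

**Lemma 4.** *Let $z_i$ be finitely many independent vectors in a Euclidean space, with*

$$\|z_i\|\le2,\qquad\sum_iE\,z_i\otimes z_i\preceq\mathrm{Id},\qquad\sum_iE\|z_i\|^2\le t.$$

*Let $\omega_i$ be real random variables, possibly dependent, with $E[|\omega_i|^k\mid z_i]\le C_k$ for all $k$. Put $T=\sum_i\omega_i^2z_i\otimes z_i$. For $a,b\ge1$,*

$$E\operatorname{tr}T^a\le Ct,\qquad\text{and}\qquad\|\operatorname{tr}T^a\|_b\le Ct\quad\text{if }t\ge1.$$

*Here $C$ depends only on $a$, $b$ and $(C_k)$.*

**Proof.** Since $x^a\le x+x^{\lceil a\rceil}$, we may take $a$ to be an integer.

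First consider $T_0=\sum_iz_i\otimes z_i$. Independent symmetric matrices satisfy $E\operatorname{tr}e^{\sum X_i}\le\operatorname{tr}e^{\sum\log Ee^{X_i}}$ ([23], Lemma 3.4). Also, $\log Ee^{z_i\otimes z_i/4}\preceq E\,z_i\otimes z_i$. Hence

$$E\operatorname{tr}(e^{T_0/4}-\mathrm{Id})\le\operatorname{tr}(e^{ET_0}-\mathrm{Id})\le2t,$$

so $E\operatorname{tr}T_0^a\le Ct$. The summands of $T_0$ have $S_a$-norm at most 4. For $t\ge1$, Hoffmann-Jørgensen's inequality therefore gives $\big\|\|T_0\|_{S_a}\big\|_{ab}\le Ct^{1/a}$. This proves both assertions for $T_0$.

Now let $B$ be the Gram matrix of the $z_i$, and let $\Omega=\operatorname{diag}(|\omega_i|)$. The Lieb–Thirring inequality [24] gives

$$\operatorname{tr}T^a=\operatorname{tr}(\Omega B\Omega)^a\le\operatorname{tr}(\Omega^{2a}B^a).$$

By Cauchy–Schwarz, $(B^a)_{ii}\le\|z_i\|\,(B^{2a-1})_{ii}^{1/2}$. Thus

$$\operatorname{tr}T^a\le\Theta+\operatorname{tr}T_0^{2a-1},\qquad\Theta=\sum_i|\omega_i|^{4a}\|z_i\|^2.$$

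Clearly $E\Theta\le Ct$. Hölder's inequality gives

$$\Theta^b\le\Big(\sum_i|\omega_i|^{8ab}\|z_i\|^2\Big)^{1/2}(\operatorname{tr}T_0)^{b-1/2}.$$

By Cauchy–Schwarz, $E\Theta^b\le Ct^b$ for $t\ge1$. □

**Lemma 5.** *Let $R:\mathbb R^d\to L_2$ be linear, and let $g$ be standard Gaussian in $\mathbb R^d$. Then*

$$E\|Rg\|_\Psi\le Cw_{r,n}(\Psi)\big(\|R\|_{S_r}+n^{1/r-1/2}\|R\|_{S_2}\big).$$

**Proof.** The part of $R$ carrying its $n$ largest singular values contributes at most $w_{r,n}\|R\|_{S_r}$. The remainder $R_0$ satisfies $\|R_0\|_{\rm op}\le n^{-1/2}\|R\|_{S_2}$.

Let $A$ be a $d\times n$ standard Gaussian matrix, and let $g'$ be an independent standard Gaussian vector in $\mathbb R^n$. Then $Ag'$ has the law of $\|g'\|g$. Since $R_0A$ has rank at most $n$, Chevet's inequality gives

$$E\|g'\|\;E\|R_0g\|_\Psi\le w_{r,n}n^{1/r}E\|R_0A\|_{\rm op}\le Cw_{r,n}n^{1/r}\big(\|R_0\|_{S_2}+\sqrt n\|R_0\|_{\rm op}\big).$$

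Finally, $E\|g'\|\ge\sqrt{n/2}$. □

### 4.2. Decomposition into Scales

In this subsection and the next, $2<p\le r<\infty$, $n$ is a power of two, and $Y$ is not identically zero and takes finitely many values.

We first separate the sizes of $Y$. Put

$$\hat Y_\lambda=\lambda^{-1}Y\mathbf 1\{\lambda/2<\|Y\|\le\lambda\},\qquad K_\lambda=E\,\hat Y_\lambda\otimes\hat Y_\lambda.$$

Let $\mathbb V$ be the external orthogonal sum of the ranges of the $K_\lambda$. It is finite-dimensional. Denote its coordinate maps by $\pi_\lambda:\mathbb V\to L_2$, and set

$$K=\bigoplus_\lambda K_\lambda,\qquad J=\sum_\lambda\lambda\pi_\lambda,\qquad U=(\hat Y_\lambda-E\hat Y_\lambda)_\lambda.$$

At most one $\hat Y_\lambda$ is nonzero at a time. Hence

$$\|U\|\le2,\qquad\operatorname{Cov}U\preceq K,\qquad JU=Y,\qquad JKJ^*=\Gamma.$$

Since $\operatorname{tr}K_\lambda\le P(\lambda/2<\|Y\|\le\lambda)\le\min\{1,(2\|Y\|_r/\lambda)^r\}$, we also have

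$$\sum_\lambda\lambda^s\operatorname{tr}K_\lambda\le2^s\|Y\|_s^s,\qquad\sum_\lambda\lambda(\operatorname{tr}K_\lambda)^{1/2}\le C\|Y\|_r. \tag{5}$$

Let $U_1,\dots,U_n$ be independent copies of $U$. Let $D_i\in\mathbb V^n$ have $U_i$ in position $i$ and zeros elsewhere. On $\mathbb V^n$, define

$$\mathcal N(x)=[(Jx_i)_{i\le n}]_{p,\Psi},\qquad\Sigma=\mathrm{Id}\otimes K,\qquad\langle x,y\rangle_*=\langle\Sigma^{-1}x,y\rangle.$$

Next we separate the time scales. For $\ell=2,4,\dots,n$, the *generation* of length $\ell$ consists of the $M=n/\ell$ Haar vectors $h\in\{0,\pm1\}^n$ supported on the dyadic intervals of that length. The constant vector $(1,\dots,1)$ forms one more generation, with $\ell=n$ and $M=1$. Every $x\in\mathbb V^n$ has the expansion

$$x=\sum_h\ell_h^{-1}\,h\otimes x(h),\qquad x(h)=\sum_ih(i)x_i.$$

Let $Q_{0,\ell}$ be the spectral projection of $\ell K$ on $(0,1]$. For $j\ge1$, let $Q_{j,\ell}$ be its spectral projection on $(4^{j-1},4^j]$. Define orthogonal projections $P_j$ on $\mathbb V^n$ by

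$$(P_jx)(h)=Q_{j,\ell_h}x(h).$$

They commute with $\Sigma$, only finitely many are nonzero, and their sum is the identity. Put $P_{\ge j}=\sum_{k\ge j}P_k$.

Each index $i$ lies in the support of one vector from each generation. Diagonalizing $K$ therefore gives, for $j\ge1$,

$$\|P_{\ge j}D_i\|_*^2\le\|U_i\|^2\sup_{\kappa>0}\sum_{h:\ h(i)\ne0,\ \ell_h\kappa>4^{j-1}}\frac1{\ell_h\kappa}\le C4^{-j}. \tag{6}$$

The next lemma contains all the dependence on $\Psi$.

**Lemma 6.** *Let $j\ge0$, and let real random variables $\omega_i$ satisfy $E[|\omega_i|^k\mid U_i]\le C_k$ for all $k$. Suppose that, given a $\sigma$-field $\mathcal A$, the vector $\zeta\in\mathbb V^n$ is centered Gaussian with covariance at most*

$$4^{-j}E\Big[\sum_i\omega_i^2\,P_jD_i\otimes P_jD_i\ \Big|\ \mathcal A\Big].$$

*Then $\|\mathcal N(\zeta)\|_p\le C4^{-j/r}B_n$, where $C$ depends only on $p$, $r$ and $(C_k)$.*

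**Proof.** By Gaussian comparison, we may take $\zeta=2^{-j}P_j\eta$, where the $\eta_i$ are conditionally independent centered Gaussian vectors with covariances $E[\omega_i^2U_i\otimes U_i\mid\mathcal A]$.

Put $n_\lambda=4^{1-j}n\operatorname{tr}K_\lambda$. Call a generation of size $M$ *coarse* for $\lambda$ if $M\le n_\lambda$, and *fine* otherwise. Splitting the Haar expansion of each $\pi_\lambda\zeta$ in this way gives $\zeta=\zeta^c+\zeta^f$.

*Step 1: the fine part.* A fine generation satisfies $\ell\operatorname{tr}K_\lambda<4^{j-1}$. Thus $\pi_\lambda Q_{j,\ell}$ vanishes if $j\ge1$ and equals $\pi_\lambda$ if $j=0$. Only $j=0$ needs attention.

Fix $\lambda$, and let $\ell$ be the largest length of a fine generation, if there is one. If $\ell=n$, then $\pi_\lambda\zeta^f=\pi_\lambda\eta$. Otherwise, $\pi_\lambda\zeta^f$ is $\pi_\lambda\eta$ minus its average on each dyadic block of length $\ell$.

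On each such block $I$, apply (F1) conditionally. Then apply Jensen's inequality and Lemma 4 to the scalars $z_i=\|\pi_\lambda U_i\|$. For every $s>2$, this gives

$$Ev_s\big((\pi_\lambda\eta_i)_{i\in I}\big)\le CE\Big(\sum_{i\in I}\omega_i^2\|\pi_\lambda U_i\|^2\Big)^{s/2}\le C\ell\operatorname{tr}K_\lambda.$$

Subtracting the average multiplies $v_s$ by at most $2^s$. For a concatenation of blocks with zero sums, $v_s$ is at most $2^{s-1}$ times the sum of its values on the blocks. Hence $Ev_s(\pi_\lambda\zeta^f)\le Cn_\lambda$.

Apply (3), with $2<s_1<p<s_2$, to each increment of $J\zeta^f$. By (5),

$$E\mathcal N(\zeta^f)^p\le C\sigma^p\sum_\lambda\lambda^p\,E\big(v_{s_1}(\pi_\lambda\zeta^f)+v_{s_2}(\pi_\lambda\zeta^f)\big)\le C\sigma^pn\|Y\|_p^p.$$

*Step 2: covariances in one generation.* Fix a generation $\mathcal H$ of length $\ell$ and size $M$. In this step and the next, sums over $\lambda$ are restricted to $n_\lambda\ge M$.

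Given $\mathcal A$, the vectors $\zeta(h)$, $h\in\mathcal H$, are independent. Let $T_h$ be their conditional covariances. The Haar coefficients of $J\zeta^c$ in this generation can be represented as $R_h\gamma_h$, where the $\gamma_h$ are independent standard Gaussian vectors and

$$R_h=\sum_\lambda\lambda R_{h\lambda},\qquad R_{h\lambda}=\pi_\lambda T_h^{1/2}.$$

The vectors $z_i=2^{-j}\pi_\lambda Q_{j,\ell}U_i$, $i\in\operatorname{supp}h$, satisfy Lemma 4 with $t=n_\lambda/M\ge1$. Moreover, $R_{h\lambda}R_{h\lambda}^*=E[\sum_i\omega_i^2z_i\otimes z_i\mid\mathcal A]$. Take $a=4r$. By Jensen's inequality and Lemma 4,

$$X_{h\lambda}:=\|R_{h\lambda}\|_{S_2}^2+\|R_{h\lambda}\|_{S_a}^a\quad\text{satisfies}\quad\|X_{h\lambda}\|_b\le C_b'\,n_\lambda/M,\quad b\ge1. \tag{7}$$

The mean of the $m$ largest singular values is a norm. Hence the $m$th singular value of $R_h$ is at most

$$\sum_\lambda\lambda\min\{(X_{h\lambda}/m)^{1/2},(X_{h\lambda}/m)^{1/a}\}.$$

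By (4), $\|R_h\|_{S_r}^r\le C\sum_\lambda\lambda^rX_{h\lambda}$. Also, $\|R_h\|_{S_2}\le\sum_\lambda\lambda X_{h\lambda}^{1/2}$.

Put $t_h=\|R_h\|_{S_r}+n^{1/r-1/2}\|R_h\|_{S_2}$. From (5) and (7) we get $\|t_h\|_{2r}\le C\|Y\|_r(4^{-j}n/M)^{1/r}$. Consequently,

$$\Big\|\max_{h\in\mathcal H}t_h\Big\|_p\le C\|Y\|_r(4^{-j}n)^{1/r}M^{-1/(2r)}. \tag{8}$$

*Step 3: sums over $m$ intervals.* For $x\in L_2^n$, let $\kappa_m(x)$ be the maximum of $\|\sum_l\pm x(I_l)\|_\Psi$ over all signs and all families of at most $m$ disjoint intervals. For any direction and any partition, the $m$th largest absolute increment is at most $\kappa_m(x)/m$. Therefore

$$[x]_{p,\Psi}^p\le\sum_{m\ge1}(\kappa_m(x)/m)^p. \tag{9}$$

Let $x^{\mathcal H}=\sum_{h\in\mathcal H}\ell^{-1}h\otimes R_h\gamma_h$, and put $k=\min(2m,M)$. An interval has a nonzero sum against at most two vectors of $\mathcal H$. By convexity,

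$$\kappa_m(x^{\mathcal H})\le\max_\epsilon\Big\|\sum_h\epsilon_hR_h\gamma_h\Big\|_\Psi,$$

where $\epsilon\in\{0,\pm1\}^{\mathcal H}$ has exactly $k$ nonzero entries. There are at most $(2eM/k)^k$ such vectors.

Fix $\epsilon$ and condition on $\mathcal A$. The sum has covariance $\sum_h\epsilon_h^2R_hR_h^*$. By Lemma 5 and the triangle inequalities in $S_{r/2}$ and $S_1$, its seminorm has mean at most $Cw_{r,n}\sqrt k\max_ht_h$. As a function of $(\gamma_h)$, the seminorm has Lipschitz constant at most

$$\sigma\Big(\sum_h\epsilon_h^2\|R_h\|_{\rm op}^2\Big)^{1/2}\le\sigma k^{1/2-1/a}\sum_\lambda\lambda\Big(\sum_{h\in\mathcal H}X_{h\lambda}\Big)^{1/a}.$$

Gaussian concentration, a union bound, (7) and (8) now give

$$\begin{aligned}\|\kappa_m(x^{\mathcal H})\|_p\le{}&C\sqrt m\,w_{r,n}\|Y\|_r(4^{-j}n)^{1/r}M^{-1/(2r)}\\&+C\sigma\sum_{\lambda:\,n_\lambda\ge M}\lambda k\sqrt{\log(2eM/k)}\,(n_\lambda/k)^{1/a}.\end{aligned}$$

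*Step 4: summation over generations.* The first term is geometric in $M$. For the second term, fix $\lambda$ and omit the factor $C\sigma\lambda$. The generations with $M\le2m$ contribute at most $C\min(m,n_\lambda)^{1-1/a}n_\lambda^{1/a}$. Those with $2m<M\le n_\lambda$, if any, contribute at most

$$Cm\log^{3/2}(en_\lambda/m)\,(n_\lambda/m)^{1/a}\le Cm(n_\lambda/m)^{2/a}.$$

Thus

$$\frac{\|\kappa_m(J\zeta^c)\|_p}m\le\frac{Cw_{r,n}\|Y\|_r(4^{-j}n)^{1/r}}{\sqrt m}+C\sigma\sum_\lambda\lambda\min\Big\{\frac{n_\lambda}m,\Big(\frac{n_\lambda}m\Big)^{2/a}\Big\}.$$

Insert this in (9). The first term is $p$-summable because $p>2$. Inequality (4) applies to the second because $2/a<1/p<1$. By (5),

$$\|\mathcal N(\zeta^c)\|_p\le Cw_{r,n}\|Y\|_r(4^{-j}n)^{1/r}+C\sigma\|Y\|_p(4^{-j}n)^{1/p}\le C4^{-j/r}B_n.\qquad\square$$

### 4.3. Coupling in the Presence of Gaussian Noise

**Lemma 7.** *Let $S=\sum_iD_i$, let $Z$ be centered Gaussian with the covariance of $S$, and let $\xi\sim N(0,\Sigma)$, all three being independent. Then $d_{\mathcal N}(\xi+S,\xi+Z)\le CB_n$.*

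**Proof.** Symmetrization gives $\|\mathcal N(P_0S)\|_p\le C\|\mathcal N(\sum_ig_iP_0D_i)\|_p$. This is at most $CB_n$ by Lemma 6, with $\omega_i=1$ and $\mathcal A$ generated by the $U_i$. The same lemma with trivial $\mathcal A$ bounds $\|\mathcal N(P_0Z)\|_p$.

It remains to bound $d_{\mathcal N}(X_0,X_1)$, where

$$X_u=\xi+u\sum_iF_i+\sqrt{1-u^2}\,P_{\ge1}Z,\qquad F_i=P_{\ge1}D_i.$$

*Step 1: the derivative.* Introduce independent copies $U_i'$, with the corresponding $D_i'$ and $F_i'$, and independent uniform variables $s_i,t_i$ on $[0,1]$. For $\phi\in C_c^\infty(\mathbb V^n)$, Gaussian integration by parts gives

$$\frac d{du}E\phi(X_u)=\sum_iE\big(\phi'(X_u)[F_i]-u\phi''(X_u)[F_i',F_i']\big).$$

The vector $X^i=X_u-uF_i$ is independent of the centered, exchangeable pair $(F_i,F_i')$. Hence the $i$th term equals

$$uE\big(\phi''(X^i+us_iF_i)-\phi''(X^i+uF_i')\big)[F_i,F_i]=u^2E\phi'''(X_u+\delta_i)[F_i,F_i,s_iF_i-F_i'],$$

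where $\delta_i=u\big((t_is_i-1)F_i+(1-t_i)F_i'\big)$.

Now use the symmetry of $\phi'''$ and the telescoping identity

$$P_{\ge1}^{\otimes3}=\sum_{j\ge1}\big(P_j\otimes P_{\ge j}\otimes P_{\ge j}+P_{\ge j+1}\otimes P_j\otimes P_{\ge j}+P_{\ge j+1}\otimes P_{\ge j+1}\otimes P_j\big).$$

The derivative becomes a sum, over $j\ge1$, of six expressions of the form

$$\sum_iE\,\tau_i\,\phi'''(X_u+\delta_i)[a_i,b_i,c_i]. \tag{10}$$

Here $\tau_i\in\{u^2s_i,-u^2\}$ and $a_i\in\{P_jD_i,P_jD_i'\}$. Each of $b_i,c_i$ is $P_{\ge k}D_i$ or $P_{\ge k}D_i'$ with $k\in\{j,j+1\}$. Within one expression, these choices are the same for all $i$. By (6),

$$\|\delta_i\|_*\le C,\qquad\|b_i\|_*+\|c_i\|_*\le C2^{-j}. \tag{11}$$

*Step 2: the velocity.* For a smooth compactly supported function $\Phi$, the Cameron–Martin formula reads

$$E\Phi(\xi+\delta)=E\Phi(\xi)\mathcal E(\delta),\qquad\mathcal E(\delta)=\exp\big(\langle\xi,\delta\rangle_*-\|\delta\|_*^2/2\big).$$

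Differentiate it with respect to $\delta$ in the directions $b_i$ and $c_i$, conditionally on all variables other than $\xi$. This turns (10) into $E\phi'(X_u)[v]$, where

$$v=\sum_i\Xi_ia_i,\qquad\Xi_i=\tau_i\mathcal E(\delta_i)\big(\langle\xi-\delta_i,b_i\rangle_*\langle\xi-\delta_i,c_i\rangle_*-\langle b_i,c_i\rangle_*\big).$$

We claim that, uniformly in $u$,

$$\|\mathcal N(v)\|_p\le C4^{-j/r}B_n. \tag{12}$$

Summing (12) over $j$ and the six expressions, and applying Lemma 2, will finish the proof. Below, Lemma 6 is applied to $(U_i)$ or to $(U_i')$, according to the choice of $a_i$.

*Step 3: fluctuations given $\xi$.* Put $\bar v(\xi)=E[v\mid\xi]$. Given $\xi$, the summands of $v$ are independent. Symmetrization gives

$$\|\mathcal N(v-\bar v(\xi))\|_p\le C\Big\|\mathcal N\Big(\sum_ig_i\Xi_ia_i\Big)\Big\|_p.$$

By (11), each moment of $\omega_i=2^j\Xi_i$, given $(U_i,U_i',s_i,t_i)$, is bounded by a constant depending only on its order. Apply Lemma 6 with $\mathcal A$ generated by all variables except the $g_i$. The right side is at most $C4^{-j/r}B_n$.

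*Step 4: the conditional mean.* Differentiating $E\mathcal E(\delta)=1$ twice shows that $\Xi_i$ has mean zero with respect to $\xi$. Thus $E\bar v(\xi)=0$. By (F2), it suffices to bound $\|\mathcal N(\bar v'(\xi)[\xi'])\|_p$.

The derivative of $\Xi_i$ with respect to $\xi$, in the direction $x$, is

$$\Xi_i\langle\delta_i,x\rangle_*+\tau_i\mathcal E(\delta_i)\big(\langle\xi-\delta_i,c_i\rangle_*\langle b_i,x\rangle_*+\langle\xi-\delta_i,b_i\rangle_*\langle c_i,x\rangle_*\big).$$

Hence $\bar v'(\xi)$ is a sum of four operators of the form

$$Lx=2^{-j}\sum_iE\big[\omega_i\langle d_i,x\rangle_*\,a_i\mid\xi\big],\qquad d_i\in\{F_i,F_i',b_i,c_i\}.$$

By (11), the new weights $\omega_i$ have bounded conditional moments in the same sense as in Step 3.

In each operator, $d_i$ is the image of $D_i$ or $D_i'$ under one fixed projection that commutes with $\Sigma$. Therefore $\sum_iE\,d_i\otimes d_i\preceq\Sigma$, which means that $\sum_iE\langle d_i,x\rangle_*^2\le\|x\|_*^2$. Since the $d_i$ are independent of $\xi$, Cauchy–Schwarz gives, for every $y$,

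$$\operatorname{Var}\big(\langle L\xi',y\rangle\mid\xi\big)=\sup_{\|x\|_*\le1}\langle Lx,y\rangle^2\le4^{-j}E\Big[\sum_i\omega_i^2\langle a_i,y\rangle^2\ \Big|\ \xi\Big].$$

Thus Lemma 6 applies to $L\xi'$, with $\mathcal A$ generated by $\xi$. This proves (12). □

### 4.4. Completion of the Proofs

**Proof of Theorem 1.** Let $d_n$ be the infimum of $\|[\mathbf Y-\mathbf G]_{p,\Psi}\|_p$ over all couplings. We may assume that $B_n>0$, and it suffices to prove $d_n\le CB_n$.

We may also assume that $Y$ takes finitely many values. Indeed, take conditional expectations $Y^{(k)}$ along increasing finite $\sigma$-fields that generate the $\sigma$-field of $Y$. They converge to $Y$ in $L^r$ and have no larger moments. A Gaussian pair $(G,G^{(k)})$ with the covariance of $(Y,Y^{(k)})$ satisfies $\|G-G^{(k)}\|_p\le C\|Y-Y^{(k)}\|_2$. The bound therefore passes to the limit for fixed $n$.

Since $d_n$ and $B_n$ are nondecreasing and $B_{2n}\le4B_n$, it is enough to treat powers of two. For these we claim that

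$$d_{2n}\le d_n+CB_n. \tag{13}$$

First replace $Y_2,Y_4,\dots,Y_{2n}$ by Gaussian vectors, independently of the odd-indexed observations. This costs at most $d_n$, because inserting zeros does not change $[\cdot]_{p,\Psi}$.

The consecutive pair sums of $(Y_1,G_2,Y_3,G_4,\dots)$ have the law of $J(\xi+S)$. Those of a fully Gaussian sequence have the law of $J(\xi+Z)$. Couple the pair sums by Lemma 7, and extend the coupling to the two sequences using their conditional laws. The difference $x\in L_2^{2n}$ decomposes as

$$x=(0,x_1+x_2,0,x_3+x_4,\dots)+(x_1,-x_1,x_3,-x_3,\dots).$$

The first term costs at most $CB_n$. The second has seminorm at most $2\sigma(\sum_i\|x_{2i-1}\|^p)^{1/p}$, whose $L^p$-norm is at most $C\sigma n^{1/p}\|Y\|_p$. This proves (13).

Finally, $d_1\le CB_1$ and $B_{n/2^k}\le2^{-k/r}B_n$. Iterating (13) gives $d_n\le CB_n$. □

**Proof of Theorem 2.** For the upper bound, apply Theorem 1 with $\min(p,r)$ in place of $p$, and use $\sigma\le\sqrt{\pi/2}\,w_{r,n}$. The term $n^{1/p}\sigma$ in the lower bound comes from Lemma 1(a).

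For the other term, let $\mathcal C$ be the closed absolutely convex hull of $\Psi$. Its volume numbers are

$$\vartheta_k=\sup_{\dim H=k}\Big(\frac{\operatorname{vol}(P_H\mathcal C)}{\operatorname{vol}(\mathbb B^k)}\Big)^{1/k},$$

where $P_H$ is the orthogonal projection onto $H\subset L_2$ and $\mathbb B^k$ is the Euclidean unit ball.

Fix $k\le n$ and a subspace $H$ for which this volume is positive, and identify $H$ with $\mathbb R^k$. The set $A=\{y\in H:\|y\|_\Psi\le1\}$ is the polar of $P_H\mathcal C$. Santaló's inequality gives

$$\operatorname{vol}(A)\operatorname{vol}(P_H\mathcal C)\le\operatorname{vol}(\mathbb B^k)^2.$$

The $\mathbb Z^k$-periodization of the standard Gaussian density is at most $2^k$. Hence a standard Gaussian vector $g$ in $H$ satisfies

$$P(g\in\mathbb Z^k+tA)\le(2t)^k\operatorname{vol}(A).$$

Taking $t=\operatorname{vol}(A)^{-1/k}/4$, we obtain $E\inf_{z\in\mathbb Z^k}\|g-z\|_\Psi\ge\operatorname{vol}(A)^{-1/k}/8$.

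Apply Lemma 1(b) with $a_i=(n/k)^{1/r}$, and use $\operatorname{vol}(\mathbb B^k)^{1/k}\asymp k^{-1/2}$. Taking the supremum over $H$ gives

$$\Delta_n^*\ge c\,(n/k)^{1/r}\sqrt k\,\vartheta_k,\qquad k\le n. \tag{14}$$

The Milman–Pisier theorem [25], in the form recalled in [26], states that for every orthonormal system,

$$E\Big\|\sum_{k\le m}g_ke_k\Big\|_\Psi\le C\sum_{k\le m}k^{-1/2}\log(1+k)\,\vartheta_k.$$

By (14), for $m\le n$ the right side is at most $C\Delta_n^*\,n^{-1/r}\log(2n)\,m^{1/r}$. Lemma 1(c) with $\beta=1/r$ now yields

$$n^{1/r}w_{r,n}(\Psi)\le C\Delta_n^*\log(2n)\,L_n(1/r)\le C\Delta_n^*(\log2n)^{2-1/r}.\qquad\square$$
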